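# Only Gaussian Noise Can Be Truncated for Free under RDP in Dimension Two or More

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy answer can be forced into a valid range by redrawing the noise until the answer lands there. Fu, Sun, Liu and Chen showed that, for Gaussian noise and any interval, this costs nothing in Rényi differential privacy (RDP). We ask which other noise distributions have this property. In every dimension $d\ge2$ there are none: a noise with finite variance and finite RDP at all orders, whose RDP is never increased by truncation to a half-space, is Gaussian. No smoothness, symmetry, log-concavity or independence is assumed. For smooth noise, a single order and arbitrarily small sensitivities already detect every non-Gaussian distribution. In dimension one the characterization is false, and we give an infinite-dimensional family of non-Gaussian noises that can be truncated to every interval for free.

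## 1 Introduction

Differentially private statistics often have to satisfy public constraints: a count is nonnegative, or a subtotal does not exceed a total. Additive noise ignores such constraints. One remedy is to redraw the noise until they hold. This is not post-processing, because the acceptance probability depends on the data, so it may cost privacy.

For Laplace noise under pure differential privacy it usually does [1], and the general guarantee loses a factor of two in $\epsilon$ [2]. Gaussian noise behaves better. Fu, Sun, Liu and Chen [3] proved that its RDP guarantee [4] survives truncation to any interval, whether or not the interval contains the true answer. For Laplace noise they obtained this only for special intervals. Their pair of theorems suggests a converse question: *for which noise distributions is truncation always free?*

The work we know of fixes the noise. Hu et al. [5] showed that truncating a Gaussian to a box increases neither per-instance RDP nor Fisher information. The comparison theorem of Gopi, Lee and Liu [6] covers Gaussians on all convex sets. Khilji, Furutanpey and Dustdar [7] characterize the *sets* on which Gaussian divergence bounds survive. In statistics, Bayarri and DeGroot [8] compared the information in selected and unrestricted samples from given families. We know of no earlier characterization of the *noise*. Our contributions are the following.

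- For $d\ge2$, truncation is free exactly for Gaussian noise (Theorem 3.1). It is enough to test half-spaces, and queries whose neighboring values differ in one coordinate. If the noise has independent coordinates, it is enough to test half-spaces containing the true answers.
- For smooth non-Gaussian noise in dimension $d\ge2$, one half-space increases the RDP by a constant factor as the sensitivity tends to zero (Theorem 4.1). This rests on a converse to the Fisher information bound of [5].
- For $d=1$, truncation is free for all suitably small perturbations of the Gaussian (Theorem 5.1).

## 2 Preliminary Knowledge

### 2.1 Rényi Differential Privacy

**Definition 2.1 (RDP [4]).** For $\alpha>1$ and distributions $P,Q$ with densities $p,q$, let
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\int p^\alpha q^{1-\alpha}.$$
A mechanism $\mathcal M$ is $(\alpha,R)$-RDP if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le R$ for all neighboring datasets $D,D'$.

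Throughout, a *noise* $P$ has a positive measurable density $p=e^{-V}$ on $\mathbb R^d$. Its translate $P_v$ has density $p_v(x)=p(x-v)$, and $P_v^K$ is $P_v$ conditioned on $K$. Convex sets are assumed to have nonempty interior. Put
$$M_v(z)=\int p_v^{\,z}\,p^{1-z}.$$
If $M_v(\alpha)<\infty$, let $F$ denote both the density $p_v^\alpha p^{1-\alpha}/M_v(\alpha)$ and its probability measure. Directly from the definition,
$$D_\alpha(P_v^K\|P^K)\le D_\alpha(P_v\|P)\iff F(K)\le P_v(K)^\alpha P(K)^{1-\alpha}.\tag{1}$$

### 2.2 Tools from Analysis

**Lemma 2.2 (Prékopa [9]).** If $p$ is log-concave and $K$ is convex, then $v\mapsto P_v(K)$ is log-concave.

**Lemma 2.3 (Landau; see [10, Ch. II, §5]).** Suppose the two-sided Laplace transform of a nonnegative function converges near $0$. Then it has no holomorphic continuation to a neighborhood of a finite endpoint of its real interval of convergence.

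**Lemma 2.4 (Hadamard and Marcinkiewicz; see [11, Ch. 7]).** A probability density on $\mathbb R$ whose Laplace transform is entire, of finite order and without zeros is Gaussian.

## 3 Truncated Mechanisms for Vector Queries

This section defines free truncation and shows that it characterizes the Gaussian when $d\ge2$.

### 3.1 Algorithm Description

**Algorithm 1** (selective release [3], with arbitrary noise).
*Input:* a query $f$, a dataset $D$, a noise $P$ and a convex set $K$.

1. Draw $Z\sim P$.
2. If $f(D)+Z\in K$, return $f(D)+Z$. Otherwise go to step 1.

Any clipping is regarded as part of $f$. The output has law $P^K_{f(D)}$. We say that *truncation is free for $P$* if, for every query and every convex $K$, Algorithm 1 satisfies every RDP guarantee that $f(D)+Z$ satisfies. Define
$$R_\alpha(v;K)=\max\{D_\alpha(P_v^K\|P^K),\,D_\alpha(P^K\|P_v^K)\},\qquad R_\alpha(v)=R_\alpha(v;\mathbb R^d).$$
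The best RDP parameter of Algorithm 1 is the supremum of $R_\alpha(v;K-\theta)$ over the neighboring query values $\theta,\theta+v$. A query may take only two values, so truncation is free exactly when
$$R_\alpha(v;K)\le R_\alpha(v)\tag{2}$$
for all $\alpha>1$, all $v$ and all convex $K$.

### 3.2 Main Result

**Theorem 3.1.** *Let $d\ge2$. Suppose that $P$ has a finite second moment and that $R_\alpha(v)<\infty$ for all $\alpha>1$ and all $v$. The following are equivalent.*

*(a) $P$ is Gaussian.*

*(b) Truncation is free for $P$.*

*(c) Inequality (2) holds for all half-spaces $K$, all $v$ on the coordinate axes, and all $\alpha$ in some bounded infinite subset of $(1,\infty)$.*

*If the coordinates of $P$ are independent, it suffices in (c) to take half-spaces containing $0$ and $v$ in their interior.*

The standing hypotheses hold for Laplace, logistic, staircase, $K$-norm and generalized Gaussian noise. An open half-space is an increasing union of balls, so a noise that violates (2) on a half-space also violates it on a Euclidean ball.

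*Proof.* The implication (a)⇒(b) is known [3, 6, 7]. For Gaussian noise $F=P_{\alpha v}$, and Lemma 2.2 gives the right side of (1). Replacing $(v,K)$ by $(-v,K-v)$ handles the other divergence. The implication (b)⇒(c) is trivial. We deduce (c)⇒(a) from Theorems 3.2 and 3.3 below.

**I. Passing to an order below one.** Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ and fix $v=se_1$. Consider the following identities, each required for almost every $y$:
$$\begin{aligned}\int p(t-s,y)^zp(t,y)^{1-z}\,dt&=M_v(z)\int p(t,y)\,dt,\\ \int t\,p(t-s,y)^zp(t,y)^{1-z}\,dt&=M_v(z)\int(t+zs)\,p(t,y)\,dt.\end{aligned}\tag{3}$$

Let $\alpha$ be one of the orders in (c). If $R_\alpha(v)=D_\alpha(P_v\|P)$, then Theorem 3.2 gives (3) at $z=\alpha$. Otherwise $R_\alpha(v)=D_\alpha(P_{-v}\|P)$. In that case Theorem 3.2 applies to $-v$, and the substitution $t\mapsto t-s$ gives (3) at $z=1-\alpha$. So (3) holds on a set of $z$ with a finite accumulation point.

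By hypothesis $M_v$ is finite on the real line. For real $z$, the Cauchy–Schwarz inequality gives
$$\int(1+|t|)\,p_v^zp^{1-z}\le\Big(\int(1+|t|)^2p\Big)^{1/2}M_v(2z)^{1/2}<\infty.$$
Hence the Fourier transforms in $y$ of both sides of (3) are entire functions of $z$. It follows that (3) holds for every $z$. We use it at a fixed **irrational** $z=\beta\in(1/10,1/9)$.

**II. The conditional densities.** For almost every $y$, the conditional density $q(t)\propto p(t,y)$ has a mean $m$ and a finite variance $\sigma^2(y)$. By (3), the finiteness of $M_{se_1}(-2)$ and Fubini's theorem, it also satisfies, for almost every $s$,
$$\int\frac{q(t)^3}{q(t-s)^2}\,dt<\infty,\qquad\int(t-m-\beta s)\,q(t-s)^\beta q(t)^{1-\beta}\,dt=0.\tag{4}$$
By Theorem 3.3, $q$ is Gaussian. The first line of (3) now reads
$$\exp\big(-\beta(1-\beta)s^2/(2\sigma^2(y))\big)=M_{se_1}(\beta),$$
so $\sigma^2(y)$ is almost everywhere constant. The same reasoning applies to every coordinate.

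**III. The joint density.** On almost every line parallel to the $i$th axis, $V$ agrees almost everywhere with a quadratic polynomial. Its leading coefficient $c_i$ does not depend on the line. Apply Lagrange interpolation in one coordinate after another, with three nodes in each. By Fubini's theorem, for almost every choice of nodes, $V$ equals the resulting polynomial almost everywhere.

We may therefore take $V$ to be a polynomial, and $V-\sum_i c_ix_i^2$ is multilinear. Suppose its degree is at least three. Its top homogeneous part has mean zero on $\{\pm1\}^d$ and does not vanish identically there, so it is negative on an open cone. Then $e^{-V}$ is not integrable, a contradiction. Thus $V$ is quadratic and $P$ is Gaussian. ∎

**Theorem 3.2.** *Under the standing hypotheses of Theorem 3.1, fix $\alpha>1$ and $v=se_1$. If $D_\alpha(P_v^H\|P^H)\le D_\alpha(P_v\|P)$ for all half-spaces $H$, then (3) holds at $z=\alpha$. For independent coordinates, half-spaces containing $0$ and $v$ in their interior suffice.*

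*Proof.* We show that half-spaces parallel to $v$ give equality, and then tilt them. Fix a unit vector $n\in\mathbb R^{d-1}$. Let $\Phi_\varepsilon(c)$ and $\Psi_\varepsilon(c)$ be the probabilities of $\{n\cdot y+\varepsilon t\le c\}$ under $P$ and $F$ respectively. By (1),
$$\Psi_\varepsilon(c)\le\Phi_\varepsilon(c-\varepsilon s)^\alpha\,\Phi_\varepsilon(c)^{1-\alpha}.\tag{5}$$
At $\varepsilon=0$ this says $\Psi_0\le\Phi_0$, and the complementary half-space gives the reverse inequality. Since $n$ is arbitrary, $F$ and $P$ have the same $y$-marginal. This is the first line of (3).

Let $\chi\ge0$ be continuous with compact support, and put $G(r)=\int_r^\infty\chi$. Then $\int\chi\Psi_\varepsilon=\int G(n\cdot y+\varepsilon t)F$, and similarly for $\Phi_\varepsilon$. Both $P$ and $F$ have finite first moments, the latter by Cauchy–Schwarz. Put $\delta_\varepsilon(c)=\Phi_\varepsilon(c-\varepsilon s)-\Phi_\varepsilon(c)$. Dominated convergence gives
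$$\begin{aligned}\int\chi\,(\Psi_\varepsilon-\Phi_\varepsilon)\,dc&=-\varepsilon\int t\,\chi(n\cdot y)(F-p)\,dx+o(\varepsilon),\\ \int\chi\,\delta_\varepsilon\,dc&=-\varepsilon s\int\chi(n\cdot y)\,p\,dx+o(\varepsilon).\end{aligned}$$

The function $\Phi_\varepsilon(c)$ is positive and jointly continuous. Hence, uniformly on the support of $\chi$, we have $\delta_\varepsilon\to0$, and the right side of (5) is $\Phi_\varepsilon+\alpha\delta_\varepsilon+O(\delta_\varepsilon^2)$. For each $\varepsilon$ the function $\delta_\varepsilon$ has constant sign. So $\int\chi|\delta_\varepsilon|=O(\varepsilon)$ and $\int\chi\delta_\varepsilon^2=o(\varepsilon)$.

Integrate (5) against $\chi$, divide by $\varepsilon$, and let $\varepsilon\to0$ from both sides. We obtain
$$\int\chi(n\cdot y)\,\big[tF-(t+\alpha s)p\big]\,dx=0.\tag{6}$$
Thus every one-dimensional projection of the integrable function $y\mapsto\int[tF-(t+\alpha s)p]\,dt$ vanishes. So does its Fourier transform, which proves the second line of (3).

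Now suppose $p(t,y)=p_1(t)p_2(y)$. Then $F(t,y)=F_1(t)p_2(y)$, and the first line of (3) is automatic. Take a nonzero $\chi$ supported in $(0,\infty)$. For small $\varepsilon$, all the half-spaces used to derive (6) contain $0$ and $v$ in their interior. Equation (6) gives $\int tF_1=\int(t+\alpha s)p_1$, which is the second line of (3). ∎

The second condition in (4) resembles the constant regression conditions of Kagan, Linnik and Rao [12], and we borrow their device of turning it into a differential equation for transforms. Here $q^\beta$ is not known to be integrable, so we must first show that the transforms exist.

**Theorem 3.3.** *Let $\beta\in(1/10,1/9)$ be irrational. Let $q$ be a positive probability density on $\mathbb R$ with mean $m$ and finite variance. If (4) holds for almost every $s$, then $q$ is Gaussian.*

*Proof.* After an affine change of variable, $q$ has mean $0$ and variance $1$. Put
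$$a=q^\beta,\qquad b=q^{1-\beta},\qquad\kappa=\frac{1-\beta}\beta\in(8,9),\qquad A(s)=\int a(t-s)b(t)\,dt.$$
Constants $C$ depend only on $q$ and $\beta$.

**I. A pointwise bound.** Choose $B$ and a set $E\subset[-B,B]$ of positive measure such that the first integral in (4) is at most $B$ for $s\in E$. Then
$$\rho(x)=q(x)^3\,\frac1{|E|}\int_Eq(x-h)^{-2}\,dh$$
is integrable. Jensen's inequality for the convex function $u\mapsto u^{-2/\beta}$ gives
$$q(x)\le C\rho(x)^{1/3}\,\bar a(x)^{2/(3\beta)},\qquad\text{where }\ \bar a(x)=\int_{x-B}^{x+B}a.\tag{7}$$

**II. Exponential tails.** Define the nonincreasing functions
$$T(r)=\int_{|x|\ge r}x^2q(x)\,dx,\qquad U(r)=\max\{T(4r/5)\,T(r/10)^8,\ T(r/5)^8\}.$$
Note that $T(r)<1$ for $r>0$. For almost every $s\ge1$, the second condition in (4) gives
$$\Big(\beta-\frac1{10}\Big)sA(s)\le\int_{s/10}^\infty t\,a(t-s)b(t)\,dt.$$
By Hölder's inequality, the range $s/10\le t\le s/5$ contributes at most $C\,T(4s/5)^\beta T(s/10)^{1-\beta}$. The range $t\ge s/5$ contributes at most
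$$\Big(\int_{s/5}^\infty t^{1/(1-\beta)}q(t)\,dt\Big)^{1-\beta}\le C\,T(s/5)^{1-\beta}.$$
Negative $s$ is handled by reflection. Since $1-\beta>8\beta$, we get $A(s)\le C|s|^{-1}U(|s|)^\beta$ for almost every $|s|\ge1$.

On the other hand,
$$\int_{|s+x|\le2B}A(s)\,ds\ge\bar a(x)\int_{-B}^Bb.$$
For large $|x|$ this yields $\bar a(x)\le C|x|^{-1}U(15|x|/16)^\beta$. Inserting this in (7) and using $2/(3\beta)>6$, we find for large $r$ that
$$T(r)\le C\,U(15r/16)^{2/3}\int_{|x|\ge r}\rho(x)^{1/3}x^{-4}\,dx.$$
The last integral tends to zero. Hence there is $r_0>0$ such that
$$T(r)\le\max\{T(3r/4)\,T(3r/32)^8,\ T(3r/16)^8\}^{2/3}\qquad(r\ge r_0).\tag{8}$$

Choose $\mu>0$ with $T(r)\le e^{-\mu r}$ on $[3r_0/32,r_0]$. If this bound holds on $[3r_0/32,r_1]$ with $r_1\ge r_0$, then (8) extends it up to $4r_1/3$, because
$$\tfrac23\big(\tfrac34+8\cdot\tfrac3{32}\big)=\tfrac23\cdot8\cdot\tfrac3{16}=1.$$
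So $q$ has exponential tails. By Hölder's inequality, $N(\lambda)=\int e^{\lambda|x|}a(x)\,dx$ is finite at some $\lambda_0>0$.

**III. The transforms are entire.** Let $\lambda\ge\lambda_0$ satisfy $N(\lambda)<\infty$. Then $\bar a(x)\le e^{\lambda B}N(\lambda)e^{-\lambda|x|}$. By (7) we have $b\le C(1+\rho)\,\bar a^{2\kappa/3}$, and $2\kappa/3>16/3$. Therefore
$$\int e^{5\lambda|t|}b(t)\,dt\le C\big(e^{\lambda B}N(\lambda)\big)^{2\kappa/3}.\tag{9}$$

Put $\hat a(\zeta)=\int e^{-\zeta x}a(x)\,dx$ and $\hat b(\zeta)=\int e^{\zeta t}b(t)\,dt$. For $\zeta\in(-\lambda,\lambda)$, multiply the second condition in (4) by $e^{\zeta s}$ and integrate in $s$. With $x=t-s$ we have $t-\beta s=\beta x+(1-\beta)t$, so
$$\hat a'\,\hat b=\kappa\,\hat a\,\hat b'.\tag{10}$$
Thus $\hat a=C_0\hat b^\kappa$ on $(-\lambda,\lambda)$, where $C_0=\hat a(0)/\hat b(0)^\kappa$.

By (9), $\hat b$ is positive and real-analytic on $(-5\lambda,5\lambda)$, and hence so is $C_0\hat b^\kappa$. By Lemma 2.3, $\hat a$ converges on this larger interval and equals $C_0\hat b^\kappa$ there. In particular,
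$$N(4\lambda)\le\hat a(4\lambda)+\hat a(-4\lambda)\le C\big(e^{\lambda B}N(\lambda)\big)^{2\kappa^2/3}.$$
Iteration gives $\ln N(4^k\lambda_0)\le C^{k+1}$ for all $k\ge0$. So $\hat a$ is entire of finite order, $\hat b$ is entire by (9), and (10) holds on all of $\mathbb C$.

**IV. There are no zeros.** Suppose $\hat a$ and $\hat b$ vanish at some point to orders $j\ge0$ and $k\ge0$. Taking residues in $\hat a'/\hat a=\kappa\hat b'/\hat b$ gives $j=\kappa k$. Since $\kappa$ is irrational, $j=k=0$. By Lemma 2.4, $a$ is proportional to a Gaussian density. Hence $q$ is Gaussian. ∎

## 4 Truncated Mechanisms with Smooth Noise

Theorem 3.1 uses infinitely many orders and shifts of every size. This section shows that, for smooth noise, one order and small shifts are enough.

### 4.1 Setting

We run Algorithm 1 with $V\in C^2(\mathbb R^d)$ and let the shift tend to zero, which is the high-privacy regime. The Fisher information matrices before and after truncation are
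$$J=\operatorname{Cov}_P(\nabla V),\qquad J^K=\operatorname{Cov}_{P^K}(\nabla V).$$
If $\mathbb E|\nabla V|^2<\infty$, then $\sqrt p\in H^1$ and $p\in W^{1,1}$. In that case $\mathbb E\nabla V=0$, and $J$ is positive definite because $p$ cannot be constant along a direction.

### 4.2 Main Result

**Theorem 4.1.** *Let $d\ge2$ and $V\in C^2$, and suppose $R_\gamma(v)=O(|v|^2)$ as $v\to0$ for some $\gamma>1$. If $P$ is not Gaussian, there are a half-space $H$, a unit vector $u$ and $c>1$ such that*
$$\liminf_{s\to0}\frac{R_\alpha(su;H)}{R_\alpha(su)}\ge c\qquad\text{for every }\alpha\in(1,\gamma).$$
*If $J$ is a multiple of the identity, as it is for i.i.d. or spherically symmetric noise, the denominator can be replaced by $\sup_{|v|\le|s|}R_\alpha(v)$, the guarantee for $\ell_2$-sensitivity $|s|$.*

No moment of $P$ is required, so Cauchy noise is included.

*Proof.* Let $g_\alpha(r)=r^\alpha-1-\alpha(r-1)\ge0$ and $r_v=dP^K_v/dP^K$. Then
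$$e^{(\alpha-1)D_\alpha(P_v^K\|P^K)}-1=\mathbb E_{P^K}\,g_\alpha(r_v).$$

First take $K=\mathbb R^d$, and let $v\to0$ with $v/|v|\to u$. Then $(r_v-1)/|v|\to\partial_uV$ pointwise. Fatou's lemma at order $\gamma$ shows that $\mathbb E|\nabla V|^2<\infty$. Since $\sqrt p\in H^1$, we have $\mathbb E(\sqrt{r_v}-1)^2/|v|^2\to u^\top Ju/4$.

For each $\eta>0$ there is $C_\eta$ such that
$$C_\eta(\sqrt r-1)^2+\eta\,g_\gamma(r)-g_\alpha(r)\ge0\qquad(r\ge0).$$
Evaluate this at $r_v$, divide by $|v|^2$, apply Fatou's lemma, and let $\eta\to0$. By compactness of the unit sphere, and since $D_\alpha(P\|P_v)=D_\alpha(P_{-v}\|P)$, this gives
$$R_\alpha(v)\le\frac\alpha2\,v^\top Jv+o(|v|^2).$$

Now take $K=H$ and $v=su$. Since $p\in W^{1,1}$, the derivative of $P_{su}(H)$ at $s=0$ is $\int_Hp\,\partial_uV$. Hence $(r_{su}-1)/s\to\partial_uV-\mathbb E_{P^H}\partial_uV$ pointwise. Fatou's lemma gives
$$\liminf_{s\to0}s^{-2}R_\alpha(su;H)\ge\frac\alpha2\,u^\top J^Hu.$$
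By Theorem 4.2 below, we can choose $H$ and $u$ with $c=u^\top J^Hu/u^\top Ju>1$. Both claims follow. ∎

**Theorem 4.2.** *Let $d\ge2$, $V\in C^2$ and $\mathbb E|\nabla V|^2<\infty$. If $J^H\preceq J$ for every half-space $H$, then $P$ is Gaussian.*

*Proof.* After a linear change of variables, $J=I$. Let $u$ be parallel to the boundary of $H$. Then $\partial_uV$ has mean zero on $H$ and on $H^c$, so
$$|u|^2=P(H)\,u^\top J^Hu+P(H^c)\,u^\top J^{H^c}u.$$
This forces $u^\top(I-J^H)u=0$. As $I-J^H$ is positive semidefinite, $J^Hu=u$. In terms of the integrable $C^1$ matrix field $W=p\,(\nabla V\nabla V^\top-I)$, this says that $\int_HWu=0$.

Varying $H$, we see that the Fourier transform satisfies $\widehat W(\xi)u=0$ whenever $u\perp\xi$. As in the usual description of the kernel of the ray transform [13], the choice $u=\xi_je_k-\xi_ke_j$ gives $\partial_jW_{ik}=\partial_kW_{ij}$. Writing subscripts for derivatives of $V$, this expands to
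$$(V_{ij}-\delta_{ij})V_k=(V_{ik}-\delta_{ik})V_j.$$
So on the nonempty open set $\Omega=\{\nabla V\ne0\}$ we have $(\nabla^2V)w=w$ for all $w\perp\nabla V$. Consequently the $C^1$ functions
$$z(x)=x-\nabla V(x),\qquad r(x)=|\nabla V(x)|$$
are locally constant along the level hypersurfaces of $V$ in $\Omega$. Near each $x\in\Omega$, the level hypersurface through $x$ is therefore an open piece of the sphere $\Sigma_x$ with center $z(x)$ and radius $r(x)$.

It follows that $\{x'\in\Sigma_x:V(x')=V(x),\ z(x')=z(x)\}$, which is a closed subset of $\Sigma_x$ lying in $\Omega$, is also open in $\Sigma_x$. The sphere is connected because $d\ge2$. Thus, for all $x\in\Omega$ and all unit vectors $\omega$,
$$V\big(z(x)+r(x)\omega\big)=V(x),\qquad\nabla V\big(z(x)+r(x)\omega\big)=r(x)\omega.$$
Differentiating the first identity gives $r\,(\omega\cdot\partial_jz+\partial_jr)=V_j$. Comparing $\omega$ with $-\omega$ shows that $\partial_jz=0$, that is, $\nabla^2V=I$ on $\Omega$. Outside the closure of $\Omega$ we have $\nabla^2V=0$. By continuity, $\nabla^2V=I$ everywhere. ∎

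Theorem 4.2 fails without smoothness, so Fisher information alone cannot prove Theorem 3.1. Take $p\propto\exp(-\tfrac12\max\{|x|^2,\tfrac14\})$. Here $\nabla V\nabla V^\top=x\nabla V^\top$ almost everywhere, and integration by parts gives $J=I$. For $H=\{x_1>c\}$ it gives
$$J^H=\operatorname{diag}\big(1+h(c)(c-h(c)),\,1,\dots,1\big),$$
where $h$ is the hazard rate of $x_1$. For $c\ge1/2$, $h(c)$ is the Gaussian hazard rate, which exceeds $c$. For $0\le c\le1/2$ we have $h(c)\ge2\varphi(1/2)>1/2$, where $\varphi$ is the standard normal density. For $c<0$, trivially $h(c)>c$. By rotation invariance, $J^H\preceq J$ for every half-space.

## 5 Truncated Mechanisms for Scalar Queries

This section shows that the assumption $d\ge2$ is necessary.

### 5.1 Algorithm Description

We run Algorithm 1 on an interval $K\subset\mathbb R$ with noise $p(x)\propto\exp(-x^2/2-w(x))$, where $w\in C^4$ satisfies
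$$|w'(x)|,\ |w''(x)|,\ |w'''(x)|,\ |w''''(x)|,\ |xw'''(x)|\le\eta:=\tfrac17\qquad(x\in\mathbb R).\tag{11}$$
One example is $p(x)\propto e^{-x^2/2}(\cosh x)^{-1/14}$. Every smooth compactly supported function also satisfies (11) after multiplication by a small constant.

### 5.2 Main Result

**Theorem 5.1.** *Under (11), $R_\alpha(s)$ is finite for all $\alpha>1$ and all $s$, and truncation is free for $P$.*

*Proof.* Fix $s\ne0$. The privacy loss $\ln(p_s/p)$ equals $s\ell$, where
$$\ell(x)=\frac{V(x)-V(x-s)}s=x-\frac s2+\int_0^1w'(x-\theta s)\,d\theta.$$
Since $\ell(x)-x$ and $w'$ are bounded, all the divergences are finite. By (11), each of $|\ell'-1|$, $|\ell''|$ and $|\ell'''|$ is at most $\eta$. With $g(x)=xw''(x)$ we have $|g'|\le2\eta$, so
$$|x\ell''(x)|=\Big|\frac{g(x)-g(x-s)}s-w''(x-s)\Big|\le3\eta.$$

Let $X\sim P$. The negative log-density of $\ell(X)$ at the point $\ell(x)$ is $V(x)+\ln\ell'(x)$. Its second derivative with respect to $\ell$, multiplied by $(\ell')^3$, is
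$$V''\ell'-V'\ell''+\ell'''-\frac{2(\ell'')^2}{\ell'}\ \ge\ (1-\eta)^2-(3\eta+\eta^2)-\eta-\frac{2\eta^2}{1-\eta}=\frac2{21}.$$
So the law of $\ell(X)$ is log-concave, and so are all its exponential tilts.

Put $\Lambda_K(z)=\ln\int_Ke^{zs\ell}p$. Then $\Lambda_K''(z)$ is $s^2$ times the variance of such a tilt, conditioned on the interval $\ell(K)$. By Theorem 5.2 below, $\Lambda_{\mathbb R}-\Lambda_K$ is convex. We also have
$$(\alpha-1)D_\alpha(P_s^K\|P^K)=\Lambda_K(\alpha)-\alpha\Lambda_K(1)+(\alpha-1)\Lambda_K(0).$$
Convexity at the points $0<1<\alpha$ gives $D_\alpha(P_s^K\|P^K)\le D_\alpha(P_s\|P)$. Replacing $(s,K)$ by $(-s,K-s)$ handles the other divergence. ∎

The last ingredient is classical; see, for example, Burdett [14]. We include a proof for completeness.

**Theorem 5.2.** *Conditioning a positive log-concave $C^1$ density $q$ on an interval does not increase its variance.*

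*Proof.* Let $Q$ be the quantile function. The function $j=q\circ Q=1/Q'$ is concave, since $j'=(\ln q)'\circ Q$. It remains concave when extended by zero at $0$ and $1$. If the interval has probability $\pi<1$, the conditioned quantile function is $r\mapsto Q(\pi r+(1-\pi)r_0)$ for some $r_0\in[0,1]$. Its derivative is
$$\frac\pi{j(\pi r+(1-\pi)r_0)}\le\frac1{j(r)}=Q'(r).$$
The claim follows from the formula $\operatorname{Var}=\frac12\iint(Q(r)-Q(r'))^2\,dr\,dr'$. ∎

Rényi divergence adds over independent coordinates. So independent copies of a non-Gaussian noise from Theorem 5.1 can be truncated to every axis-parallel box for free. By Theorem 3.1, two such copies already lose privacy on some slanted half-plane containing both true answers.

## 6 Conclusion

The property that Fu et al. proved for the Gaussian mechanism is shared by an infinite-dimensional family of scalar noises. In every higher dimension it characterizes the Gaussian among noises with finite variance and finite RDP at all orders. Two refinements remain open. We do not know whether a single order suffices when the density is not smooth. For noise with dependent coordinates, we do not know whether it suffices to test convex sets that contain the true answers.
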